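\documentclass{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\mc}{\mathcal{M}}
\newcommand{\taumix}{\tau_{\mathsf{mix}}}
\newcommand{\epsold}{\varepsilon^{\mathsf{HKM}}}
\DeclareMathOperator{\osc}{osc}

\title{Monitoring Algorithmic Fairness under\\ Partial Observations: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Runtime monitors can estimate the fairness of a deployed decision-maker from one execution. Henzinger, Kueffner, and Mallik constructed such monitors for stationary, partially observed Markov chains with a known bound on the mixing time. Their soundness proof invokes a McDiarmid-type inequality, which in turn needs blocking, Marton couplings, and martingale concentration. In this work, we give a self-contained proof of about one page. We write down a product of ratios that has expectation one and is exponentially large whenever the monitor errs. The inequality $1-x\le e^{-x}$ and Markov's inequality then finish the argument. The assumptions and the resource bounds are unchanged, and the confidence intervals are narrower: the mixing time and the arity of the monitored function enter through their sum instead of their product.
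\end{abstract}

\section{Introduction}

Runtime verification can detect bias in automated decisions without a model of the system that makes them. A monitor watches the decisions, for instance those of a bank on loan applications, and maintains a confidence interval for a measure of fairness~\cite{AV,HKKM}. Henzinger, Kueffner, and Mallik~\cite{HKM} extended this approach to partially observed Markov chains (POMC). Their main theorem concerns a bounded function $f$ of $n$ consecutive observations. It says that the sliding-window average of $f$, with an explicit error bar, is a valid confidence interval for the stationary expectation of $f$. Monitors for compound specifications follow by a union bound.

The difficulty is that the windows are dependent, while the number of observations needed must grow only \emph{linearly} with the mixing time. In~\cite{HKM}, this is delegated to an inequality of Paulin~\cite{Paulin}. Its proof cuts the path into blocks, builds a Marton coupling from maximal couplings, bounds the norm of the resulting mixing matrix, and applies martingale concentration.

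We show that none of these steps is needed. Let $Y_1,\dots,Y_N$ be the centered values of $f$ on the windows, and let $R_i$ be the conditional expectation of $Y_i+\dots+Y_N$ given the hidden states up to the end of window $i$. Mixing confines all the $R_i$ to one short interval. Put $V_i=c+\lambda R_i$, with constants that make every $V_i$ close to $1$. Our proof rests on the identity
\begin{equation}\label{eq:idea}
  \expe\left(\prod_{i=1}^N \frac{V_i}{V_i-\lambda Y_i}\right)=1 .
\end{equation}
It holds because, in cyclic order, each denominator is the conditional mean of the next numerator. The $i$-th factor is at least $e^{\lambda Y_i/V_i}$, so Markov's inequality shows that $\sum_i Y_i$ is unlikely to be large. We use no blocking, coupling, or spectral theory, and not even Hoeffding's lemma.

The statement in~\cite{HKM} needs one correction. Its error bar omits the width $b-a$ of the range of $f$, and cannot be valid when this width is large (Ex.~\ref{ex:scale}). We prove the theorem with the printed error bar when $b-a\le 1$, and with the factor $b-a$ restored in general. Both follow from a smaller error bar.

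The monitors and their guarantees are stated in Sec.~\ref{sec:monitor}. The whole proof of the main theorem is App.~\ref{app:main}, and App.~\ref{app:complete} treats compound specifications.

\subsection{Related Work}

The model, the specification language, and the design of the monitors are those of~\cite{HKM}, and the composition of interval estimates goes back to Albarghouthi and Vinitsky~\cite{AV}. The squared error bar stated in~\cite{HKM} is linear in $n$, whereas the bounded-difference calculation given there yields $n^2(b-a)^2$. The latter form appears in the survey of Cano et al.~\cite{CHK}. We prove the stronger, linear form. It could also be recovered by applying Paulin's inequality to the Markov chain of windows.

Many Hoeffding inequalities for Markov chains assume an absolute spectral gap~\cite{FJS,Rao}. Kachaiev~\cite{Kachaiev} recently gave a short proof of the sharp one, using an operator factorization, a resolvent bound, and Hoeffding's lemma. For $n\ge2$, however, the chain of windows has no such gap. To work from the mixing time, one also has to split the path into subsampled chains, bound their gap, and recombine them, as Chung et al.~\cite{CLLM} do. Other recent proofs use an iterated Poincar\'e inequality~\cite{HL} or product moments~\cite{SSV}. Our argument works on the path directly, starting from the definition of the mixing time.

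The closest statement to our deviation bound (Lem.~\ref{lem:product}) is Rio's Hoeffding-type inequality for dependent sequences~\cite[Thm.~2.4]{Rio}. It is likewise linear in the size of the conditional expectations of future sums, and is proved by an induction that bounds all even moments. Thus inequalities of this kind are known, and our contribution is the proof.

In terms of technique, we combine two classical ideas. The $R_i$ are a finite-horizon version of the solution of Poisson's equation. Glynn and Ormoneit~\cite{GO} turn that solution into an \emph{additive} martingale, which gives a short proof but a quadratic dependence on the mixing time. Products of positive variables divided by their conditional means are the martingales of Donsker and Varadhan~\cite{DV}; see Cerf~\cite{Cerf} for a nonasymptotic use. We insert an affine function of $R_i$ into such a product. We are not aware of an earlier derivation of a mixing-time bound in this way.

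\section{Preliminaries}

\subsection{Notation}

For a word $w$, the subword $w_i\ldots w_j$ is written $w_{i..j}$. The oscillation of a bounded real function $h$ is $\osc(h)\coloneqq\sup h-\inf h$. The total variation distance between distributions $\mu,\nu$ on a countable set is $\|\mu-\nu\|\coloneqq\sum_q\max(\mu_q-\nu_q,0)$. Subtracting $\inf h$ from $h$ and dropping the negative terms shows that
\begin{equation}\label{eq:tv}
  \textstyle\sum_q(\mu_q-\nu_q)\,h(q)\le\|\mu-\nu\|\cdot\osc(h).
\end{equation}

\subsection{Partially Observed Markov Chains}

A POMC $\mc$ consists of a time-homogeneous Markov chain $X_1,X_2,\ldots$ on a countable set $Q$, with transition matrix $M$, and a labeling $\ell\colon Q\to\Sigma$. Only the \emph{observations} $W_i\coloneqq\ell(X_i)$ are visible. The matrix acts on bounded functions by $(Mh)(q)\coloneqq\sum_{q'}M_{qq'}h(q')$.

\subsection{Register Monitors}

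A monitor has finitely many registers. On each observation it updates them and produces an output, where $\bot$ means ``inconclusive.'' Space is the number of registers, and time is the number of operations on them. As is implicit in~\cite{HKM}, a numerical operation has unit cost, evaluating a given function of $n$ observations costs $\mathcal{O}(n)$, and a specification with $k$ atoms has size $\mathcal{O}(k)$.

\section{Monitoring Quantitative Algorithmic Fairness Properties}

\subsection{Stationarity and Mixing}

We work under the two assumptions of~\cite{HKM}.

\begin{assumption}\label{ass:stat}
The chain is irreducible and positively recurrent, and $X_1$ has the stationary distribution $\pi$.
\end{assumption}

\begin{assumption}\label{ass:mix}
The chain is aperiodic, and its mixing time $\tau$ is at most a known number $\taumix$.
\end{assumption}

Here $\tau$ has its standard meaning~\cite{LP,Paulin}: it is the least positive integer such that every row of $M^\tau$ is within total variation distance $1/4$ of $\pi$.

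\subsection{Bounded Specification Expressions}

An \emph{atom} of arity $n$ is a function $f\colon\Sigma^n\to[a,b]$, where $a<b$. Its value on $\mc$ is $f(\mc)\coloneqq\expe f(W_{1..n})$. Quantitative and qualitative bounded specification expressions (BSE) are generated by
\begin{align*}
  \text{(QuantBSE)}\quad \varphi&\Coloneqq \kappa\in\mathbb{R}\mid f\mid\varphi+\varphi\mid\varphi\cdot\varphi\mid 1\div\varphi,\\
  \text{(QualBSE)}\quad \psi&\Coloneqq \mathit{true}\mid\varphi\ge0\mid\lnot\psi\mid\psi\land\psi .
\end{align*}
The values $\varphi(\mc)$ and $\psi(\mc)$ are obtained by substituting the values of the atoms. We assume that this involves no division by zero.

\begin{example}
Suppose a monitor sees the group, $A$ or $B$, of each loan applicant, followed by the bank's decision. The acceptance rate of group $A$ is the quotient of two atoms: the indicator of ``$A$, then accept'' and the indicator of ``$A$.'' Demographic parity, the difference between the two groups' rates, is thus a QuantBSE.
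\end{example}

\subsection{Problem Statement}

Let $\delta\in(0,1)$. The following guarantees are required for every POMC satisfying Assump.~\ref{ass:stat} and~\ref{ass:mix}, and for every fixed time $t$.

\begin{prob}[Monitoring QuantBSE-s]\label{prob:quant}
Given $(\varphi,\delta)$, construct a monitor whose output on $W_{1..t}$ is an interval that contains $\varphi(\mc)$ with probability at least $1-\delta$. The output $\bot$ counts as the interval $\mathbb{R}$.
\end{prob}

\begin{prob}[Monitoring QualBSE-s]\label{prob:qual}
Given $(\psi,\delta)$, construct a monitor with outputs in $\{\mathit{true},\mathit{false},\bot\}$ whose output on $W_{1..t}$ is the wrong truth value with probability at most $\delta$.\footnote{In~\cite{HKM}, this is written as a probability of $\psi(\mc)$ conditioned on the verdict. Since $\psi(\mc)$ is not random, that probability is $0$ or $1$. We use the frequentist reading, which matches Prob.~\ref{prob:quant}.}
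\end{prob}

\section{Construction of the Monitor}\label{sec:monitor}

\subsection{A Point Estimator for the Atoms}

Fix an atom $f\colon\Sigma^n\to[a,b]$. At time $t\ge n$, the monitor has seen $N\coloneqq t-n+1$ windows, and its estimate is
\[
  \hat f_t\coloneqq\frac1N\sum_{i=1}^N f(W_{i..i+n-1}).
\]
By stationarity every summand has mean $f(\mc)$, so the estimate is unbiased.

\subsection{The Atomic Monitor}

Alg.~\ref{alg:atomic} is the atomic monitor of~\cite{HKM}, with the radius $\varepsilon_t$ left as a parameter.\footnote{We shift the window from the first step on. This removes an off-by-one slip in the initial filling of the window in~\cite{HKM}.} The radius printed in~\cite{HKM} and the radius that our proof gives are, respectively,
\[
  \epsold_t\coloneqq\sqrt{\frac{9\,\taumix\,t\min(N,n)}{2N^2}\ln\frac2\delta},
  \qquad
  \varepsilon^*_t\coloneqq(b-a)\sqrt{\frac{2(n-1+2\taumix)}{N}\ln\frac2\delta}.
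\]

\begin{algorithm}
\caption{$\mathit{Monitor}_{(f,\delta)}$ with radius $\varepsilon_t$}\label{alg:atomic}
\begin{algorithmic}[1]
\Function{Init}{}
  \State $t\gets0$;\quad $y\gets0$;\quad $w\gets\bot^n$
\EndFunction
\Function{Next}{$\sigma$}
  \State $t\gets t+1$;\quad $w\gets w_{2..n}\,\sigma$ \Comment{the last $n$ observations}
  \State \textbf{if} $t<n$ \textbf{then return} $\bot$
  \State $y\gets\big((t-n)\,y+f(w)\big)/(t-n+1)$ \Comment{now $y=\hat f_t$}
  \State \Return $[y-\varepsilon_t,\;y+\varepsilon_t]$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Solution of Prob.~\ref{prob:quant} for atoms]\label{thm:main}
Let $\mc$ satisfy Assump.~\ref{ass:stat} and~\ref{ass:mix}, let $f\colon\Sigma^n\to[a,b]$, and let $\delta\in(0,1)$. For every $t\ge n$,
\[
  \pr\big(|\hat f_t-f(\mc)|\ge\varepsilon^*_t\big)\le\delta
  \qquad\text{and}\qquad
  \varepsilon^*_t\le(b-a)\,\epsold_t .
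\]
Hence Alg.~\ref{alg:atomic} solves Prob.~\ref{prob:quant} for $(f,\delta)$ with the radius $\varepsilon^*_t$, with the radius $(b-a)\,\epsold_t$, and, if $b-a\le1$, with the radius $\epsold_t$. It uses $\mathcal{O}(n)$ space and $\mathcal{O}(n)$ time per observation.
\end{theorem}

The dependence on $b-a$ cannot be dropped.

\begin{example}\label{ex:scale}
Let the observations be independent tosses of a fair coin, so that $\tau=1$. Let $n=1$, and let $f$ be $K$ on heads and $-K$ on tails. Then $f(\mc)=0$, while $|\hat f_t|\ge K/t$ for every odd $t$. Since $\epsold_t$ does not depend on $K$, for large $K$ the interval of that radius misses $f(\mc)$ with probability one.
\end{example}

\subsection{The Complete Monitor}\label{sec:complete}

The atomic monitors are composed as in~\cite{AV,HKM}. Consider a BSE with $k$ occurrences of atoms, each of arity at most $n$. Choose positive $\delta_1,\dots,\delta_k$ with sum at most $\delta$. For the $j$-th atom, run Alg.~\ref{alg:atomic} with parameter $\delta_j$ and any of the radii allowed by Thm.~\ref{thm:main}.

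A QuantBSE is evaluated by interval arithmetic, where the reciprocal of an interval containing $0$ is $\mathbb{R}$. If the interval of $\varphi$ has endpoints $l\le u$, the test $\varphi\ge0$ returns $\mathit{true}$ if $l\ge0$, otherwise $\mathit{false}$ if $u\le0$, and otherwise $\bot$. A Boolean connective returns $\bot$ if one of its arguments is $\bot$.

\begin{theorem}[Solution of Prob.~\ref{prob:quant}]\label{thm:quant}
For every QuantBSE, this monitor solves Prob.~\ref{prob:quant} using $\mathcal{O}(k+n)$ space and $\mathcal{O}(kn)$ time per observation.
\end{theorem}

\begin{theorem}[Solution of Prob.~\ref{prob:qual}]\label{thm:qual}
For every QualBSE, this monitor solves Prob.~\ref{prob:qual} within the same resource bounds.
\end{theorem}

\section{Conclusion}

We derived the soundness of fairness monitors for POMCs from a geometric series, the identity~\eqref{eq:idea}, and Markov's inequality. The proof also reduces the factor $\frac92\,n\,\taumix$ in the squared radius to $4\taumix+2(n-1)$. Mixing is used only to bound the range of the conditional expectations $R_i$. Any other assumption that bounds this range therefore yields a sound monitor by the same argument.

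\appendix

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}

Write $\expe_i$ for the conditional expectation given $X_1,\dots,X_{i+n-1}$, and put
\[
  Y_i\coloneqq\frac{f(W_{i..i+n-1})-f(\mc)}{b-a},\qquad
  R_i\coloneqq\expe_i(Y_i+\dots+Y_N),\qquad
  L\coloneqq n-1+2\taumix .
\]
The $Y_i$ have mean zero and lie in a fixed interval of length $1$, so $|Y_i|\le1$. Note also that $\expe_iY_i=Y_i$. The first lemma is the usual geometric-series estimate.

\begin{lemma}\label{lem:range}
There is a deterministic interval of length $L$ that almost surely contains all of $R_1,\dots,R_N$.
\end{lemma}

\begin{proof}
By the Markov property and stationarity, the law of $\expe_iY_{i+k}$ depends only on $k\ge0$. Let $I_k$ be the smallest closed interval that contains this variable almost surely. It has length at most $1$, and it contains the mean $0$. Hence every $R_i$ lies in $I_0+\dots+I_{N-1}$.

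For $k=n-1+j$ with $j\ge0$, the Markov property gives
\[
  \expe_iY_{i+k}=(M^jg)(X_{i+n-1}),\qquad\text{where } g(q)\coloneqq\expe(Y_1\mid X_1=q).
\]
We have $\osc(g)\le1$, and applying $M$ never increases the oscillation. Any two rows of $M^\tau$ are within distance $1/2$, so by~\eqref{eq:tv} applying $M^\tau$ at least halves it. Thus $I_{n-1+j}$ has length at most $2^{-\lfloor j/\tau\rfloor}$, and the lengths of all the $I_k$ sum to at most
$n-1+\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=n-1+2\tau\le L$. \qed
\end{proof}

\begin{lemma}\label{lem:product}
For every $\varepsilon>0$, we have $\pr(Y_1+\dots+Y_N\ge N\varepsilon)\le e^{-N\varepsilon^2/(2L)}$.
\end{lemma}

\begin{proof}
Assume $\varepsilon\le1$, since otherwise the event is empty, and let $\lambda\coloneqq\varepsilon/L$. The interval $\big[\frac1{1+\varepsilon/2},\frac1{1-\varepsilon/2}\big]$ has length $\frac{\varepsilon}{1-\varepsilon^2/4}\ge\lambda L$. By Lem.~\ref{lem:range}, there is a constant $c$ such that it contains all the variables $V_i\coloneqq c+\lambda R_i$. That is,
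\begin{equation}\label{eq:close}
  V_i>0\qquad\text{and}\qquad|1/V_i-1|\le\varepsilon/2 .
\end{equation}
By the definition of $R_i$,
\[
  V_i-\lambda Y_i=\expe_iV_{i+1}\quad(i<N),\qquad\qquad V_N-\lambda Y_N=c=\expe V_1 .
\]
In particular, these quantities are positive. Shifting the denominators cyclically by one place gives
\[
  Z\coloneqq\prod_{i=1}^N\frac{V_i}{V_i-\lambda Y_i}
  =\frac{V_1}{\expe V_1}\cdot\frac{V_2}{\expe_1V_2}\cdots\frac{V_N}{\expe_{N-1}V_N}.
\]
Applying $\expe_{N-1},\dots,\expe_1,\expe$ in turn removes the factors from right to left, so $\expe Z=1$. On the other hand, $1-x\le e^{-x}$, \eqref{eq:close}, and $|Y_i|\le1$ give
\[
  Z=\prod_{i=1}^N\frac1{1-\lambda Y_i/V_i}
  \ge\exp\Big(\lambda\sum_{i=1}^N\frac{Y_i}{V_i}\Big)
  \ge\exp\Big(\lambda\sum_{i=1}^N\big(Y_i-\tfrac\varepsilon2\big)\Big).
\]
So $\sum_iY_i\ge N\varepsilon$ implies $Z\ge e^{N\varepsilon^2/(2L)}$, and Markov's inequality proves the claim. \qed
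\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}]
Apply Lem.~\ref{lem:product} to $f$ and to $-f$, with $\varepsilon=\sqrt{2L\ln(2/\delta)/N}$. Each tail has probability at most $\delta/2$, and $(b-a)\varepsilon=\varepsilon^*_t$. This is the first inequality.

For the second, $\taumix\ge1$ gives $L\le2n\taumix$, and $t\ge\max(N,n)$ gives $Nn\le t\min(N,n)$. Therefore
\[
  \frac{2L}{N}\le\frac{4n\,\taumix}{N}\le\frac{9\,\taumix\,t\min(N,n)}{2N^2}.
\]
Finally, the monitor stores $n$ symbols and a constant number of numerical values. Each step takes one shift of the window, one evaluation of $f$, and a constant number of numerical operations. \qed
\end{proof}

\section{Proof of Claims in Sec.~\ref{sec:complete}}\label{app:complete}

\begin{proof}[of Thm.~\ref{thm:quant}]
By Thm.~\ref{thm:main} and the union bound, with probability at least $1-\delta$ the value of every atom lies in the interior of its interval. Interval arithmetic preserves membership, so on this event the output contains $\varphi(\mc)$.

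The atomic monitors share one window of length $n$, and each needs a constant number of further registers. An update consists of $k$ atomic updates and $\mathcal{O}(k)$ operations to combine their outputs. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:qual}]
Work on the same event. The interval of each quantitative subexpression $\varphi$ either is the single point $\varphi(\mc)$ or has $\varphi(\mc)$ in its interior. This holds for atoms and constants. It is preserved by the operations, because addition, multiplication, and inversion are open maps, and adding or multiplying by a fixed number is an open or a constant map.

If the test $\varphi\ge0$ returns $\mathit{true}$, then $\varphi(\mc)\ge l\ge0$. If it returns $\mathit{false}$, then either $\varphi(\mc)=l<0$ or $\varphi(\mc)<u\le0$. So every conclusive test is correct, and hence so is every conclusive Boolean combination of tests. The resources are counted as for Thm.~\ref{thm:quant}. \qed
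\end{proof}

\end{document}
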